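# Joint low-tubal-rank approximation in several orientations: a dichotomy and a sharp error bound

Claude

*Autonomous unpublished manuscript*

Multi-orientational tensor models assume that several 3d-unfoldings of one tensor have low tubal rank simultaneously, but the evidence for them is collected one unfolding at a time. We determine when such evidence suffices. For every order $K\ge3$, each family of 3d-unfoldings has one of two behaviors, decided by an explicit condition on a directed graph. In the first, separate rank-$r$ approximations can always be merged into one joint approximation, whose rank and error factor depend only on $K$ and $r$. In the second, a tensor can be arbitrarily close to rank one in each unfolding and almost orthogonal to all tensors of a given joint rank. The cyclic family defining the orientation invariant tubal rank has the first behavior. For it we prove the error bound of the truncated higher-order SVD up to a factor $1+\eta$, at a rank depending only on $K,r,\eta$, and show that the constant $1$ is optimal. The corresponding statement for the average rank fails already for $K=3$. The positive results are existence theorems, and their rank bounds are very large.

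**tensor approximation, t-SVD, orientation invariant tubal rank, error bound**

## 1 Introduction

Low Tucker rank is a convenient model partly because it can be checked with matrix computations. Suppose the mode-$k$ unfolding of a tensor is within $\tau_k$ of rank $r$ for every $k$. Then the truncated higher-order SVD (HOSVD) has rank at most $r$ in all modes and squared error at most $\sum_k\tau_k^2$ [1]. The tensor train format has a similar guarantee [2].

The tensor singular value decomposition (t-SVD) [3] measures rank after a Fourier transform along one chosen mode. To remove this choice, Wang et al. [4] introduced the mode-$(k,t)$ 3d-unfoldings and selected the cyclic family $t=k+1$. They used it to define the orientation invariant tubal rank (OITR), the orientation invariant average rank (OIAR), and convex models for robust tensor decomposition. To argue that visual data have low OIAR, they plot singular values in each orientation separately [4, Sect. 3.2.2]. The multi-tubal rank of ref. [5] is motivated in the same way.

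This reasoning needs an analogue of the HOSVD bound. The classical proof does not supply one, because truncating in one orientation can destroy low rank in the others. The separate approximations may therefore be unrelated to any single tensor in the model. We settle the question for approximations whose rank may be enlarged, but only to a value independent of the tensor's size and of the accuracy. There are three contributions.

(1) We classify all families of 3d-unfoldings, in every order $K\ge3$, for which separate approximations can be merged (Theorem 1). The cyclic family has this property, and loses it when any one member is removed.

(2) For the cyclic family we obtain the HOSVD bound up to a factor $1+\eta$ (Theorem 2). For fixed $K,r,\eta$ and side length $d$, the joint approximation has $O(d)$ parameters, whereas each separate truncation has order $d^{K-1}$.

(3) For $K=3$ we show that the same reasoning is invalid for OIAR (Theorem 3).

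Sect. 2 contains preliminaries and Sect. 3 states the results. Sect. 4 proves the positive half of the classification, Sect. 5 obtains the sharp constant, and Sect. 6 gives the counterexamples. Sect. 7 discusses limitations.

## 2 Notations and preliminaries

**Notations** Let $[n]=\{1,\dots,n\}$ and $K\ge3$, and read mode $K+1$ as mode $1$. Calligraphic letters such as $\mathcal T$ denote real tensors. Capitals such as $X$ denote complex $K$-way arrays, with positions $x=(x_1,\dots,x_K)$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and *energy* means squared norm. A $k$-fiber lets only $x_k$ vary, and a $t$-slice fixes only $x_t$. A *box* is a product of $K$ index sets, called its sides.

For measures on a finite set, $|\mu|$ is the total mass and $\mu\wedge\nu$ is the pointwise minimum. The orthogonal projector onto a subspace $W$ is $\mathbf P_W$. The *leverage measure* $\ell_W(y)=\|\mathbf P_We_y\|^2$ has mass $\dim W$ and satisfies

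$$|(\mathbf P_Wf)(y)|^2\le\ell_W(y)\|f\|^2. \tag{1}$$

Constants $C$ may change from line to line. They never depend on the size or the entries of an array.

### 2.1 Tubal ranks of 3d-unfoldings

For $k\ne t$, the 3d-unfolding $\mathcal T_{[k,t]}$ of ref. [4] has mode $k$ as its first mode, mode $t$ as its third (tube) mode, and all other modes merged into its second. Apply the discrete Fourier transform (DFT) along the tubes. The tubal rank $r_{\rm tb}$ is the largest rank of a resulting frontal slice, and the average rank is the mean of these ranks. OITR and OIAR list these two quantities for $\mathcal T_{[k,k+1]}$, $k\in[K]$.

**Definition 1** (Truncation error). For $r\ge1$, put

$$\tau_{k,t}(\mathcal T,r)=\min\{\|\mathcal T-\mathcal A\|:\ r_{\rm tb}(\mathcal A_{[k,t]})\le r\}.$$

The truncated t-SVD attains this minimum [3].

Let $\operatorname{rk}_{k|t}X$ be the largest dimension spanned by the $k$-fibers within one $t$-slice of $X$. Let $\widehat{\mathcal T}$ be the unitary DFT of $\mathcal T$ along all modes. Transforms along modes other than $t$ do not change the singular values of the slices, so

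$$r_{\rm tb}(\mathcal T_{[k,t]})=\operatorname{rk}_{k|t}\widehat{\mathcal T}.$$

Likewise, $\tau_{k,t}(\mathcal T,r)$ is the distance from $\widehat{\mathcal T}$ to $\{\operatorname{rk}_{k|t}\le r\}$.

It is therefore enough to work with complex arrays. An approximation $S$ to $\widehat{\mathcal T}$ is made real in the original domain by passing to $(S(x)+\overline{S(-x)})/2$. This does not increase the error and at most doubles each rank.

Conversely, place an $n_1\times\dots\times n_K$ array at the positive frequencies of a tensor with sides $2n_k+1$, and its conjugate at the negative frequencies. The result is the DFT of a real tensor, with the same ranks and relative truncation errors. Lower bounds transfer by restricting an approximation to each of the two blocks. We call this *mirroring*.

### 2.2 Facts about subspaces

**Lemma 1.** Given a $q$-dimensional subspace $V$ and a matrix $E$, there is a projection $\Pi$ onto $V$ with at most $q$ nonzero columns such that $\|\Pi E\|^2\le q\|E\|^2$.

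*Proof.* We use volume sampling [6]. Let the columns of $U$ be an orthonormal basis of $V$. Choose a set $J$ of $q$ rows with probability $|\det U_J|^2$, and put $\Pi f=UU_J^{-1}f_J$. By Cramer's rule and the Cauchy–Binet formula, the second moment of a coordinate of $U_J^{-1}f_J$ is at most the Gram determinant of $U$ with one column replaced by $f$. This is at most $\|f\|^2$. Sum over the coordinates and the columns of $E$. ■

**Lemma 2.** Let $t,k,l$ be distinct, $\operatorname{rk}_{k|t}A\le r$ and $\operatorname{rk}_{l|k}B\le r'$. Then some array with $\operatorname{rk}_{l|t}\le rr'$ lies within $\sqrt r\,\|A-B\|$ of $A$.

*Proof.* In each $t$-slice $i$, apply Lemma 1 along mode $k$ to the span of the $k$-fibers of $A_i$ and the error $B_i-A_i$. Then $\Pi B_i-A_i=\Pi(B_i-A_i)$. The $l$-fibers of $\Pi B_i$ are combinations of those in at most $r$ of the $k$-slices of $B$. ■

**Lemma 3.** Let $F$ be a compact set of vectors and $U$ a random subspace of dimension at most $q$. Suppose $\Pr[\operatorname{dist}(f,U)\le1]\ge1/2$ for each $f\in F$. Then some subspace of dimension at most $2q+1$ is within $q+1$ of every $f\in F$.

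*Proof.* We may assume that $F$ spans more than $2q+1$ dimensions. Choose $2q+1$ members of maximal volume, and let $\Delta$ be the largest distance of a member of $F$ from their span. By maximality, each chosen vector is at distance at least $\Delta$ from the span of the others.

Some outcome of $U$ is within $1$ of $q+1$ chosen vectors. Their projections onto $U$ satisfy a linear relation whose largest coefficient has modulus one. Hence $\Delta\le q+1$. ■

## 3 Joint approximation in a family of orientations

### 3.1 The dichotomy

A *family* $\mathcal O$ is a set of pairs $(k,t)$ of distinct modes. Draw an arc $t\to k$ for each pair. Let $N(k)$ be the set of modes from which a directed walk of positive length leads to $k$. Thus $k\in N(k)$ exactly when $k$ lies on a directed cycle.

**Definition 2** (Admissible family). The family $\mathcal O$ is *admissible* if every mode $k$ satisfies one of the following:

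- (a) $|N(k)|\le1$;
- (b) $|N(k)|\ge3$, and $N(k)=N(q)$ for some $q\in N(k)$;
- (c) $|N(k)|=2$, and $k\in N(l)$ for every $l\in[K]$.

**Theorem 1.** Let $K\ge3$ and let $\mathcal O$ be a family.

(i) Suppose $\mathcal O$ is admissible. For each $r$ there is $C=C(K,r)$ such that every real $K$-way tensor $\mathcal T$, of any size, has a real approximation $\mathcal L$ with

$$\max_{(k,t)\in\mathcal O}r_{\rm tb}(\mathcal L_{[k,t]})\le C,\qquad \|\mathcal T-\mathcal L\|^2\le C\sum_{(k,t)\in\mathcal O}\tau_{k,t}(\mathcal T,r)^2 .$$

(ii) Suppose $\mathcal O$ is not admissible. For all $\varepsilon>0$ and $R$ there is a real tensor $\mathcal T$ of norm one with the following properties. It has $\tau_{k,t}(\mathcal T,1)\le\varepsilon$ for all $(k,t)\in\mathcal O$, and $\|\mathcal T-\mathcal L\|\ge1-\varepsilon$ whenever $\max_{(k,t)\in\mathcal O}r_{\rm tb}(\mathcal L_{[k,t]})\le R$.

**Remark 1.** Every strongly connected family is admissible, including the cyclic one. The cyclic family with one pair removed is not. For a permutation $\pi$ without fixed points, $\{(k,\pi(k)):k\in[K]\}$ is admissible exactly when $\pi$ has no 2-cycle. For $K=3$, families using one or three tube modes are admissible, and those using two are not.

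### 3.2 OITR and OIAR

**Theorem 2.** For $K\ge3$, $r\ge1$ and $\eta>0$ there is $R=R(K,r,\eta)$ with the following property. Every $\mathcal T\in\mathbb R^{d_1\times\dots\times d_K}$ has a real approximation $\mathcal L$, with all entries of its OITR at most $R$, such that

$$\|\mathcal T-\mathcal L\|^2\le(1+\eta)\sum_{k=1}^K\tau_{k,k+1}(\mathcal T,r)^2. \tag{2}$$

Moreover, $\widehat{\mathcal L}$ has a CP decomposition whose factor matrices have at most $R$ nonzero entries in each row. The factor $1+\eta$ cannot be replaced by a number below $1$ for any size-independent $R$.

Thus $\mathcal L$ is described by at most $R\sum_kd_k$ nonzero factor entries. Its squared error is at most $(1+\eta)K$ times that of the best tensor with OITR at most $(r,\dots,r)$. No incoherence, entrywise bound or spectral gap is assumed.

**Theorem 3.** For all $\varepsilon>0$ and $R$ there is a real cubical 3-way tensor of norm one that is within $\varepsilon$ of average rank at most $1$ in each of the three orientations, and at distance at least $1-\varepsilon$ from every tensor with OIAR at most $(R,R,R)$.

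Small tails of the block-diagonal Fourier matrices therefore do not by themselves certify low OIAR. Small tails at a common rank in every Fourier slice do certify closeness to bounded OITR, and hence to bounded OIAR.

### 3.3 Connections and differences with existing works

- **Truncation bounds.** The HOSVD [1] uses projections on different modes, which commute. The same mechanism handles unfoldings with a common tube mode, as in the Hot-SVD [7]. These families fall under case (a). Kilmer et al. [8] study multi-sided compression with the t-SVD. We know of no earlier size-independent bound of the form (2) for one approximation that has low rank along several tube modes.
- **Simple slices.** Chernikov and Towsner [9] and Gishboliner, Shapira and Wigderson [10] deduce global regularity from simple slices. They treat hypergraphs or bounded functions, with additive error under a product measure. Our Lemma 7 is in that spirit. Karam [11] relates exact notions of tensor rank when slices have bounded rank. Theorems 1 and 2 concern arbitrary tensors and have no additive error.
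- **Product codes.** Three-fold products of codes of large distance are robustly testable [12], while two-fold products need not be [13]. Remark 1 shows a similar contrast for the nonlinear constraint of low rank.
- **Borrowed techniques.** Besides volume sampling, we use maximal volumes [14], the exchangeability argument of the sampling lemma [15], color coding [16], correlated sampling [17] and Maurey's sampling argument. The calculation in Lemma 6 is a pointwise version of the conditional-copy argument behind non-Shannon information inequalities [18].

## 4 Approximation by terms of bounded overlap

**Definition 3** (Terms and degree). Fix $P\subseteq[K]$. A *term* is an array of the form $\xi(x_{[K]\setminus P})\prod_{k\in P}u_k(x_k)$. It *touches* an index of mode $t$ if it is nonzero on the corresponding $t$-slice. For $M\subseteq[K]$, let $\deg_MS$ be the least $R$ such that $S$ is a sum of terms with each index of each mode in $M$ touched by at most $R$ of them.

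The degree is subadditive and does not increase on restriction to a box. Applying a matrix with at most $q\ge1$ nonzero entries per row along a mode in $P$ multiplies it by at most $q$. Also $\operatorname{rk}_{k|t}S\le\deg_MS$ for distinct $k\in P$ and $t\in M$.

**Proposition 1.** Let $|M|\ge3$ and $|M\cap P|\ge2$. Suppose that for every $t\in M$ there is $A^t$ with $\deg_{\{t\}}A^t\le\rho$ and $\|X-A^t\|\le\varepsilon$. Then there is $S$ with $\deg_MS\le C$ and $\|X-S\|\le C\varepsilon$, where $C=C(K,\rho)$.

The proof covers all but $C\varepsilon^2$ of the energy by boxes of bounded overlap, in each of which one rank can be lowered by one. The next two lemmas provide the labels of these boxes and the rank reduction.

### 4.1 Hubs and rank reduction

**Lemma 4.** Let $0<\theta\le1\le Q$. Let $\lambda_i$ ($i\in I$) and $\pi_y$ ($y\in Y$) be measures of mass at most $Q$ on a finite set $Y$. Suppose $|\pi_y\wedge\lambda_i|\ge3\theta$ whenever $\lambda_i(y)>0$. Then there are probability measures $\nu_h$ on $Y$, called *hubs*, and lists $H(i)$, $H(y)$ of at most $L$ hubs each, such that

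- $|\lambda_i\wedge\nu_h|\ge\gamma$ for all $h\in H(i)$;
- $H(i)\cap H(y)\ne\emptyset$ whenever $\lambda_i(y)>0$.

Here $L$ and $\gamma>0$ depend only on $Q$ and $\theta$.

*Proof.* Call a nonzero measure $\nu$ of mass at most $Q$ *closed* if $|\pi_y\wedge\nu|\ge\theta$ for all $y$ in its support. Put $n=\lceil2Q/\theta\rceil$ and $\gamma_0=Q/n^2<\theta$.

Consider a collection of closed measures with pairwise overlaps $|\nu_h\wedge\nu_{h'}|\le\gamma_0$. If $y$ lay in the supports of $n$ of them, summing over these would give

$$2Q\le\sum_h|\pi_y\wedge\nu_h|\le|\pi_y|+\sum_{h<h'}|\nu_h\wedge\nu_{h'}|\le\tfrac32Q.$$

So each $y$ lies in fewer than $n$ supports, and we can fix such a collection of maximum cardinality. Put $H(i)=\{h:|\lambda_i\wedge\nu_h|>\gamma_0\}$. This list has at most $L_0=nQ/\gamma_0$ members.

Let $H_0(y)=\{h:\nu_h(y)>0\}$, and define

$$H_{s+1}(y)=H_s(y)\cup\{h:\ \pi_y(\{y':h\in H_s(y')\})\ge\theta/L_0\}.$$

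The largest list size grows by a factor of at most $1+QL_0/\theta$ at each step. Take $H(y)=H_{\lfloor Q/\theta\rfloor+1}(y)$.

Fix $i$, and let $Y_s$ be the set of $y\in\operatorname{supp}\lambda_i$ with $H_s(y)\cap H(i)\ne\emptyset$. Some $s\le Q/\theta$ has $\lambda_i(Y_{s+1}\setminus Y_s)\le\theta$. Put $F=\operatorname{supp}\lambda_i\setminus Y_{s+1}$. Every $y\in F$ has $\pi_y(Y_s)\le\theta$, and hence $|\pi_y\wedge\lambda_i1_F|\ge\theta$.

If $F$ were nonempty, $\lambda_i1_F$ would thus be closed. Its overlap with $\nu_h$ is zero for $h\in H(i)$ and at most $\gamma_0$ otherwise. This contradicts maximality, so $F$ is empty. Finally normalize the $\nu_h$ and take $\gamma=\gamma_0/Q$. ■

In the next lemma $a,b,c$ are distinct modes, and $A_i$ is the $a$-slice of $A$ with index $i$.

**Lemma 5.** Let $\operatorname{rk}_{c|a}A\le s\le\rho$, and let $W_i$ be the span of the $c$-fibers of $A_i$. Let $A^*$ be an array with $\operatorname{rk}_{b|c}A^*\le\rho$, and let $\nu$ be a probability measure on the indices of mode $c$. For $\gamma>0$ there is a subspace $V$ of dimension at most $C=C(\rho,\gamma)$ such that every $i$ with $|\ell_{W_i}\wedge\nu|\ge\gamma$ admits a decomposition

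$$A_i=A_i'+A_i''+E_i,\qquad\|E_i\|\le C\|A_i-A_i^*\|.$$

Here the $b$-fibers of $A_i'$ lie in $V$, and the $c$-fibers of $A_i''$ span at most $s-1$ dimensions.

*Proof.* We prove the bound $\|E_i\|\le C\epsilon_i$ for arbitrary positive $\epsilon_i\ge\|A_i-A_i^*\|$. The stated bound follows by compactness.

Let $V_y$ be the span of the $b$-fibers of $A^*$ with $x_c=y$. Draw $y_0,\dots,y_n$ independently from $\nu$, where $n=\lceil8\rho/\gamma\rceil$, and put $U=V_{y_1}+\dots+V_{y_n}$.

Fix an eligible $i$. Let $g_y$ be the part of $A_i$ with $x_c=y$, divided by $\sqrt{\nu(y)}$ and viewed as a matrix whose columns are $b$-fibers. These matrices span at most $s$ dimensions. Among $g_{y_0},\dots,g_{y_n}$, a basis of maximal volume expresses all the others with coefficients of modulus at most one. By symmetry, $g_{y_0}$ is such a combination of $g_{y_1},\dots,g_{y_n}$ except with probability at most $s/(n+1)\le\gamma/8$.

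The set $\{y:\ell_{W_i}(y)\ge\gamma\nu(y)/2\}$ has $\nu$-measure at least $\gamma/2$. It therefore contains a point $y(i)$ such that the failure probability, given $y_0=y(i)$, is at most $1/4$.

For $y\sim\nu$, the Cauchy–Schwarz inequality gives $\mathbb E\|(I-\mathbf P_{V_y})g_y\|\le\epsilon_i$. By Markov's inequality, the matrix $G_i=g_{y(i)}$ satisfies

$$\Pr\big[\|(I-\mathbf P_U)G_i\|\le4n\epsilon_i\big]\ge1/2. \tag{3}$$

Apply Lemma 3 to all vectors $G_iz/(4n\epsilon_i)$ with $i$ eligible and $\|z\|\le1$. We obtain one subspace $V$ of bounded dimension such that each $(I-\mathbf P_V)G_i$ has operator norm at most $C\epsilon_i$. By (3), this matrix is within $4n\epsilon_i$ of rank $n\rho$. Its Frobenius norm is therefore also at most $C\epsilon_i$.

Put $A_i'=\mathbf P_VA_i$, with the projector acting along mode $b$. The $c$-fibers of $A_i-A_i'$ lie in $W_i$. Let $E_i$ consist of their components along $\mathbf P_{W_i}e_{y(i)}$. Removing $E_i$ leaves at most $s-1$ dimensions, and

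$$\|E_i\|^2=\frac{\nu(y(i))}{\ell_{W_i}(y(i))}\,\|(I-\mathbf P_V)G_i\|^2\le C\epsilon_i^2.\qquad■$$

### 4.2 Proof of Proposition 1

Number the modes so that $M=\{1,\dots,|M|\}$. We prove the conclusion with $\deg_{[m]}$ in place of $\deg_M$ by induction on $m$, for all $\rho$ at once. For $m=1$ take $S=A^1$.

Assume the case $m$ and put $a=m+1$. Choose $b\in(M\cap P)\setminus\{a\}$ and $e\in M\setminus\{a,b\}$, with $e\in P$ if possible. If $e\in P$, put $c=e$. Otherwise $a,b\in P$, and we let $c$ be the compound mode formed by all modes outside $P$.

In both cases $x_c$ determines $x_e$. The $c$-fibers of a term are proportional to each other, and so are its $b$-fibers. Consequently

$$\operatorname{rk}_{c|a}A^a\le\rho,\qquad\operatorname{rk}_{c|b}A^b\le\rho,\qquad\operatorname{rk}_{b|c}A^e\le\rho.$$

We now use a second induction, on $s$, for the following claim.

> For every $\rho\ge s$, the case $m+1$ holds if in addition $\|X-A\|\le\varepsilon$ for some $A$ with $\operatorname{rk}_{c|a}A\le s$.

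Taking $s=\rho$ and $A=A^a$ then finishes the proof. For $s=0$ take $S=0$. Let $s\ge1$, and write $i,j,y$ for indices of the modes $a,b,c$. Define three collections of subspaces:

- $W_i$ is spanned by the $c$-fibers of $A$ with $x_a=i$;
- $W_j'$ is spanned by the $c$-fibers of $A^b$ with $x_b=j$;
- $V_y$ is spanned by the $b$-fibers of $A^e$ with $x_c=y$.

**Step 1: pruning.** Call a coordinate $z$ of a vector $f$ *heavy* for a subspace $W$ if $|f(z)|^2>4\ell_W(z)\|f\|^2$. By (1), the heavy coordinates carry energy at most $4\operatorname{dist}(f,W)^2$.

Delete the zero entries of $X$, the entries heavy in their $c$-fiber for $W_i$ or $W_j'$, and the entries heavy in their $b$-fiber for $V_y$. This removes energy at most $12\varepsilon^2$. Then, while some nonempty $b$-fiber or $c$-fiber retains less than $1/5$ of its original energy, delete the rest of it.

Each such step removes at most a quarter of what that fiber had already lost. Each entry lies in two fibers, so the total deleted energy $\Delta$ satisfies $\Delta\le12\varepsilon^2+\Delta/2$. Thus $\Delta\le24\varepsilon^2$. Deletion only marks positions, and $X$ still denotes the original array.

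**Step 2: hubs.** Let $Y_i$ be the set of values of $x_c$ among surviving positions with $x_a=i$. Put

$$\lambda_i=\ell_{W_i}1_{Y_i},\qquad\pi_y=\sum_j\ell_{V_y}(j)\,\ell_{W_j'}.$$

These measures have mass at most $\rho^2$, and $\operatorname{supp}\lambda_i=Y_i$.

Suppose a surviving position has $(x_a,x_b)=(i,j)$, and let $f$ be the $c$-fiber through it. On the surviving part of $f$, both $\lambda_i$ and $\ell_{W_j'}$ are at least $|f|^2/(4\|f\|^2)$. Hence $|\lambda_i\wedge\ell_{W_j'}|\ge1/20$.

For $y\in Y_i$, the $b$-fiber through a surviving position similarly gives weights $w\le\ell_{V_y}$, supported on such indices $j$, with $1/20\le|w|\le1$. The measure $\sum_jw(j)(\lambda_i\wedge\ell_{W_j'})$ lies below both $\pi_y$ and $\lambda_i$. So $|\pi_y\wedge\lambda_i|\ge1/400$, and Lemma 4 provides hubs and lists of size at most $L$.

**Step 3: covering by boxes.** The case $m$ gives $S'$ with $\deg_{[m]}S'\le R\le C$ and $\|X-S'\|\le C\varepsilon$. Color its terms independently and uniformly with $0,\dots,m$.

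For a set $F$ of terms, consider the positions $x$ such that, for each $k\le m$, no term of color $k$ touches $x_k$ and the terms of color $0$ touching $x_k$ are exactly those in $F$. If this box is nonempty, call it a *cell*. Different cells have disjoint sides in each mode $k\le m$. Only the terms in $F$, at most $R$ of them, can be nonzero on the cell.

A given $x$ lies in a cell with probability at least $p_0=(m+1)^{-mR}$. Indeed, it suffices that the terms touching all of $x_1,\dots,x_m$ get color $0$, and that each other term touching one of them gets a color $k\ge1$ for which it does not touch $x_k$.

For a cell $B$, let $W_B$ be the span of the $c$-fibers of $S'1_B$, so that $\dim W_B\le R$. Put

$$H(B)=\{h:\ \ell_{W_B}(\{y:h\in H(y)\})\ge1/(4L)\}.$$

This list has at most $4L^2R$ members. Call $x$ *missed* if it lies in a cell $B$ with $H(B)\cap H(x_a)=\emptyset$.

Suppose $H(B)\cap H(i)=\emptyset$. Every $y\in Y_i$ shares a hub with $i$, so $\ell_{W_B}(Y_i)\le1/4$. By (1), each $c$-fiber $f$ of $X1_B$ with $x_a=i$ satisfies

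$$\|f\|\le\|f1_{Y_i^c}\|+\operatorname{dist}(f,W_B)+\tfrac12\|f\|.$$

Its entries outside $Y_i$ were deleted in Step 1. Hence, for every coloring, the missed positions carry energy at most $8(\Delta+\|X-S'\|^2)\le C\varepsilon^2$.

For an index $z$ of a mode $k\le m$, let $H^*(z)$ consist of the hubs $h$ for which, with probability at least $p_0/(2L)$, the index $z$ lies in a side of a cell $B$ with $h\in H(B)$. These lists have size at most $8L^3R/p_0$. Define the nonrandom boxes

$$B_h=\{x:\ h\in H(x_a),\ \ h\in H^*(x_k)\text{ for all }k\le m\}.$$

Each index of a mode in $[m+1]$ lies in at most $C$ of their sides. By a union bound over $H(x_a)$, a position outside all $B_h$ is missed with probability at least $p_0/2$. Taking expectations shows that the energy outside $\bigcup_hB_h$ is at most $C\varepsilon^2$.

**Step 4: approximation in one box.** Put

$$\varepsilon_h^2=\sum_{i:\,h\in H(i)}\Big(\|X_i-A_i\|^2+\sum_{t\in M}\|X_i-A_i^t\|^2\Big),$$

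so that $\sum_h\varepsilon_h^2\le C\varepsilon^2$. Apply Lemma 5 with $A^*=A^e$ and $\nu=\nu_h$. Restrict all arrays, and the resulting subspace $V$, to $B_h$. There we have $A=A'+A''+E$ with $\|E\|\le C\varepsilon_h$.

Let $q=\dim V$. Apply Lemma 1 along mode $b$ to $V$ and to the errors $E$, $X-A$ and $X-A^t$ ($t\in M$) together. Then $\Pi X$ is within $C\varepsilon_h$ of $\Pi A^b$, which is a sum of at most $q\rho$ terms.

The remainder $(I-\Pi)X$ is within $C\varepsilon_h$ of each $(I-\Pi)A^t$, which has $\deg_{\{t\}}\le(q+1)\rho$. Since $(I-\Pi)A'=0$, it is also within $C\varepsilon_h$ of $(I-\Pi)A''$, which has $\operatorname{rk}_{c|a}\le s-1$. The claim for $s-1$ therefore applies to the remainder. We obtain $S_h$, supported on $B_h$, with $\deg_{[m+1]}S_h\le C$ and $\|X1_{B_h}-S_h\|\le C\varepsilon_h$.

**Step 5: gluing.** Order the hubs, and sum over nonempty sets $F$ of hubs:

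$$S=\sum_F(-1)^{|F|-1}S_{\min F}\prod_{h\in F}1_{B_h}.$$

At each covered position, $S$ equals $S_h$ for the last box containing that position. Elsewhere it is zero. Thus $\|X-S\|^2\le C\varepsilon^2$. An index of a mode in $[m+1]$ is involved in at most $2^C$ summands, so $\deg_{[m+1]}S$ is bounded. This completes both inductions. ■

### 4.3 Proof of Theorem 1(i)

Let $X=\widehat{\mathcal T}$ and $\varepsilon^2=\sum_{\mathcal O}\tau_{k,t}(\mathcal T,r)^2$. Lemma 2, applied along paths, shows that $X$ is within $C\varepsilon$ of $\{\operatorname{rk}_{k|t}\le r^K\}$ for every $t\in N(k)\setminus\{k\}$. We construct orthogonal projections, each moving $X$ by at most $C\varepsilon$, whose product bounds all these ranks. The product also moves $X$ by at most $C\varepsilon$, by the triangle inequality.

**Modes of type (a).** If $N(k)=\{t\}$, project the $k$-fibers in each $t$-slice onto their best $r$-dimensional subspace for $X$. No arc enters $t$, so these projections commute. Apply them first.

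**Modes of type (b).** Group these modes into classes $P$ with a common set $M=N(k)$. Then $|M|\ge3$, and $M\cap P$ contains a directed cycle, so $|M\cap P|\ge2$.

For $t\in M$, project each $t$-slice of $X$ onto its best $r^K$-dimensional subspaces in all modes of $P\setminus\{t\}$. This gives $A^t$ with bounded $\deg_{\{t\}}$ and $\|X-A^t\|\le C\varepsilon$. Proposition 1 now yields a sum of nonzero terms

$$S=\sum_\alpha u_\alpha(x_P)\,\xi_\alpha(x_{[K]\setminus P}),\qquad\|X-S\|\le C\varepsilon, \tag{4}$$

in which each $u_\alpha$ has rank one and each index of a mode in $M$ is touched at most $R\le C$ times.

For a position $z$ in the modes outside $P$, let $F(z)$ be the set of terms touching $z_t$ for all $t\in M\setminus P$. Define $\mathbf Q_P$ by projecting each section $Z(\cdot,z)$ of an array orthogonally onto $\operatorname{span}\{u_\alpha:\alpha\in F(z)\}$. Its range contains $S$ and consists of arrays with $\deg_M\le R$. So it moves $X$ by at most $C\varepsilon$ and bounds $\operatorname{rk}_{k|t}$ for distinct $k\in P$, $t\in M$.

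Apply the $\mathbf Q_P$ in order of increasing $|M|$. We check that the bound on $\operatorname{rk}_{k|t}$ for an earlier mode $k$ survives. We have $t\notin P$, since otherwise $M=N(t)\subseteq N(k)$, which forces $k\in P$. If $k\notin M$, the new $k$-fibers are combinations of old ones in the same $t$-slice.

If $k\in M$, then $t\in M$ too. Fix $x_t$, and split the indices of mode $k$ into at most $2^R$ groups, according to which of the terms touching $x_t$ touch them. The new $k$-fibers are combinations of old ones restricted to these groups. So the rank grows by a factor of at most $2^R$.

**Modes of type (c).** Here $N(k)=\{k,t\}$. Every other mode $l$ has $k,t\in N(l)$ and is therefore of type (b). The remaining bound follows from $\operatorname{rk}_{k|t}\le\prod_{l\ne k,t}\operatorname{rk}_{l|t}$. ■

## 5 The sharp constant for OITR

In this section $P=M=[K]$, so terms are rank-one arrays, and we write $\deg$ for $\deg_{[K]}$. We first prove a bound with the right constant and an additive error, and then apply it to the residual in (4).

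**Proposition 2.** Let $\tau_k$ be the distance from $X$ to $\{\operatorname{rk}_{k|k+1}\le r\}$. For every $\delta>0$ there is $S$ with $\deg S\le C(K,r,\delta)$ and

$$\|X-S\|^2\le\sum_k\tau_k^2+\delta\|X\|^2.$$

### 5.1 Domination by product measures

We write $p(x_U)$ for a marginal of a measure $p$, and $x_{-k}$ for all coordinates except $x_k$.

**Lemma 6.** Let $p$ be a probability measure on positions. Let $\kappa_k\ge0$ satisfy $\sum_{x_k}\kappa_k(x_k,x_{k+1})\le Q$. Suppose that on a set $G$,

$$p(x)\le\kappa_k(x_k,x_{k+1})\,p(x_{-k})\qquad\text{for all }k\in[K].$$

For $\delta>0$ there are nonnegative rank-one arrays $q_h$ and $\Lambda=\Lambda(K,Q,\delta)$ such that each index is touched by at most $\Lambda$ of them, and $q=\sum_hq_h$ satisfies $|q|\le\Lambda$ and $p(G\cap\{p>q\})\le\delta$.

*Proof.* We may assume $p(G)>\delta$. Let $\mathbb P=p(\cdot\mid G)$. Adjoin a variable $x_0$ that is a conditionally independent copy of $x_1$ given $x_2,\dots,x_K$. Put $\iota(U)=-\log\mathbb P(x_U)$ and $\iota(k|U)=\iota(U\cup\{k\})-\iota(U)$.

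For any nonnegative function $w(x_U)$, Markov's inequality gives $w(x_U)\le C\,\mathbb P(x_U)$ outside an event of probability $|w|/C$. Apply this to the functions

$$\frac{\mathbb P(x_U)\,\mathbb P(x_V)}{\mathbb P(x_{U\cap V})},\qquad p(x_{-k}),\qquad\kappa_k(x_k,x_{k+1})\,\mathbb P(x_{k+1}).$$

Let $\lesssim$, $\gtrsim$ and $\approx$ allow additive errors depending only on $K,Q,\delta$. Outside an event of probability $\delta/6$ we obtain

$$\iota(U\cup V)+\iota(U\cap V)\lesssim\iota(U)+\iota(V)\qquad(U,V\subseteq\{0,\dots,K\}), \tag{5}$$

$$g_k:=\iota(k\,|\,[K]\setminus\{k\})\approx\iota(k\,|\,k+1)\qquad(k\in[K]), \tag{6}$$

and the analogue of (6) with $x_0$ replacing $x_1$. In (6), one inequality is the hypothesis and the other is (5). Call such outcomes *typical*.

Put $c_k=\iota(k)-g_k$. By (5) and (6), $c_k\approx\iota(k+1)-\iota(k+1|k)\lesssim c_{k+1}$. Going around the cycle shows that $c_k\approx c:=c_1$ for all $k$. The chain rule then gives $\iota([K])\approx c+\sum_kg_k$.

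By (5), adding $k$ to a subset of $[K]\setminus\{k\}$ increases $\iota$ by an amount $\gtrsim g_k$. Comparing a nonempty $U\subseteq[K]$ with a singleton and with $[K]$, we find

$$\iota(U)\approx c+\sum_{k\in U}g_k. \tag{7}$$

The same argument applies to $\{0,2,\dots,K\}$. It gives the same $c$, because $c\approx\iota(2)+\iota(3)-\iota(2,3)$. So (7) holds for subsets of this set, with $g_0=\iota(0)-c$. By conditional independence it also holds for $U=\{0,\dots,K\}$. Now (5) gives

$$\iota(0,1,2)\lesssim c+g_0+g_1+g_2,\qquad\iota(0,1,3,\dots,K)\lesssim c+g_0+g_1+\sum_{k\ge3}g_k.$$

Applying (5) to these two sets yields $\iota(0,1)\lesssim c+g_0+g_1$. Thus $\iota(0|k)\lesssim g_0\approx\iota(0|[K])$ for every $k\in[K]$, and $\iota(k|0)\approx g_k$ for $k\ge2$. Writing $x=(x_1,\dots,x_K)$ and $y=x_0$, typical outcomes therefore satisfy

$$\mathbb P(y|x)\le C_0\,\mathbb P(y|x_k)\quad(k\in[K]),\qquad p(x)\le C_0\,\mathbb P(x_1)\prod_{k\ge2}\mathbb P(x_k|y). \tag{8}$$

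Draw independent uniform variables $\omega_y\in[0,1]$. Let the $k$th side of a box $B_y$ be $\{x_k:\omega_y\le L\,\mathbb P(y|x_k)\}$. An index lies in at most $L$ sides in expectation. Remove from all sides any index lying in more than $3KL/\delta$ of them. Let $q_y$ be the last expression in (8), restricted to $B_y$. Then $|q|\le3C_0KL/\delta$.

Outside a set of $\mathbb P$-measure $\delta/3$, the conditional probability of a typical outcome given $x$ is at least $1/2$. For such $x$, the probability that no typical $y$ has $\omega_y\le L\,\mathbb P(y|x)/C_0$ is at most $e^{-L/(2C_0)}$. Choose $L$ to make this at most $\delta/3$. Some coordinate of $x$ is removed with probability at most $\delta/3$. In all other cases (8) gives $p(x)\le q(x)$. Since $p\le\mathbb P$ on $G$, some choice of the $\omega_y$ proves the lemma. ■

### 5.2 One sweep through the orientations

**Lemma 7.** Let $\mu$ be a positive rank-one array on a box, and let $|Z^0|^2\le t\mu$ entrywise. Given $r'$ and $\beta>0$, there are arrays $Z^1,\dots,Z^K$ on the box and $C=C(K,t,r',\beta)$ such that, with $D^k=Z^{k-1}-Z^k$:

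1. $|D^k|^2\le C\mu$ entrywise, and $\operatorname{Re}\langle Z^{k-1},D^k\rangle\ge\|D^k\|^2$;
2. $|\langle A,D^k\rangle|\le\beta|\mu|^{1/2}\|A\|$ whenever $\operatorname{rk}_{k|k+1}A\le r'$;
3. $Z^K$ is within $\beta|\mu|^{1/2}$ of a sum of at most $C$ rank-one arrays.

*Proof.* Scale so that $|\mu|=1$. Division by $\sqrt\mu$ is an isometry onto $L^2(\mu)$ that preserves all ranks. We work with the functions $f^k=Z^k/\sqrt\mu$.

Let $\mathcal D_k$ consist of the sets $U\subseteq[K]$ such that $U\subseteq\{l,l+1\}$ whenever $l\in U$ and $l\le k$. Let $\mathcal C_k$ be the convex hull of the products $\prod_{U\in\mathcal D_k}\phi_U(x_U)$ with all $|\phi_U|\le1$. This set is closed under multiplication and conjugation, and $f^0\in\sqrt t\,\mathcal C_0$.

Suppose $f^{k-1}\in b\,\mathcal C_{k-1}$. For each value of $x_{k+1}$, view $f^{k-1}$ as the kernel of an integral operator $\Phi$, from functions of the other $K-2$ variables to functions of $x_k$. Its operator norm is at most $b$. Let $f^{k-1}-f^k$ be the kernel of

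$$(I-b^{-2}\Phi\Phi^*)^n\Phi,\qquad n=\lceil b^2r'/\beta^2\rceil.$$

Each singular value $\sigma$ is multiplied by $(1-\sigma^2/b^2)^n\in[0,1]$. This gives the inner product inequality in item 1. The new operator has norm at most $b/\sqrt n$. Since an operator of rank $r'$ has nuclear norm at most $\sqrt{r'}$ times its Hilbert–Schmidt norm, item 2 follows.

The function $f^k$ is a combination of the kernels of $b^{-2j}(\Phi\Phi^*)^j\Phi$ for $1\le j\le n$, with coefficients of total modulus at most $2^n$. The kernel of $(\Phi\Phi^*)^j\Phi$ is an average of products of $2j+1$ copies of $f^{k-1}$ or its conjugate, each with some variables frozen. The first factor depends only on $x_k$ and $x_{k+1}$, and the others do not depend on $x_k$. Each factor therefore lies in $b\,\mathcal C_k$, and $f^k\in2^nb\,\mathcal C_k$. This gives the entrywise bound in item 1.

A set in $\mathcal D_K$ with two elements $l,l'$ would have $l'=l+1$ and $l=l'+1$, which is impossible for $K\ge3$. So $f^K$ is a bounded multiple of an average of rank-one functions bounded by one. The mean of $n'$ independent samples from this average has mean squared error at most $C/n'$. This proves item 3. ■

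### 5.3 Proof of Proposition 2

Let $\|X\|=1$, $p=|X|^2$ and $\delta<1$. It suffices to obtain an additive error $O_K(\delta)$. Write $X=A^k+E^k$, where $A^k$ is the optimal truncation. Then $\|E^k\|=\tau_k\le1$ and $\|A^k\|\le1$.

By (1), $|A^k(x)|^2\le\ell_k(x_k,x_{k+1})\,p(x_{-k})$, where $\ell_k(\cdot,x_{k+1})$ is a leverage measure of mass at most $r$. Let $G$ be the set where the hypothesis of Lemma 6 holds with $\kappa_k=\ell_k/\delta^2$. Outside $G$, some $k$ has $|A^k(x)|\le\delta|X(x)|$, and hence

$$p(x)\le\sum_k|E^k(x)|^2+2\delta p(x)\qquad(x\notin G). \tag{9}$$

**Regions.** Take the $q_h$ from Lemma 6, and let the box $B_h$ be the support of $q_h$. For a nonempty set $F$ of labels, let $B_F=\bigcap_{h\in F}B_h$. Let $\Omega_F$ be the set of positions lying in exactly the boxes with labels in $F$. Below, $F$ ranges over the sets with $\Omega_F\ne\emptyset$. Inclusion–exclusion gives $\deg1_{\Omega_F}\le2^\Lambda$, so

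$$\operatorname{rk}_{k|k+1}(A^k1_{\Omega_F})\le r':=2^\Lambda r.$$

For $h\in F$, write $q_h1_{B_F}=m_h\bigotimes_k\mu_{h,k}$ with probability measures $\mu_{h,k}$. Put

$$\mu_F=\Big(\max_{h\in F}m_h\Big)\bigotimes_k\sum_{h\in F}\mu_{h,k}.$$

This rank-one array is positive on $B_F$ and is at least $q$ on $\Omega_F$. Each position lies in at most $2^\Lambda$ of the $B_F$, so $\sum_F|\mu_F|\le\Lambda':=2^\Lambda\Lambda^{K+1}$. Let $\mu$ equal $\mu_F$ on each $\Omega_F$ and zero elsewhere.

**Thresholds.** Set $\beta=\delta/\sqrt{\Lambda'}$, and let $C(t)$ be the constant in Lemma 7. Define $t_0=1$ and $t_{j+1}=t_j+C(t_j)/\delta^2$. For some $j\le1/\delta$, the values $t=t_j$ and $t'=t_{j+1}$ satisfy $p(\{t\mu<p\le t'\mu\})\le\delta$.

Put $\Sigma=\{p>t'\mu\}$. Then $\mu(\Sigma)\le1/t'$ and $\Sigma\subseteq\{p>q\}$. Lemma 6 and (9) give

$$p(\{p>t\mu\})\le\sum_k\|E^k1_\Sigma\|^2+4\delta. \tag{10}$$

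**Sweeping.** Let $X_F=X1_{\Omega_F}$. Apply Lemma 7 on $B_F$ to $\mu_F$ and $Z_F^0=X_F1_{\{p\le t\mu\}}$. By item 1,

$$\|X_F-Z_F^k\|^2-\|X_F-Z_F^{k-1}\|^2\le2\operatorname{Re}\langle X_F,D_F^k\rangle-\|D_F^k\|^2.$$

Split $X_F$ into $A^k1_{\Omega_F}$, $E^k1_{\Omega_F\cap\Sigma}$ and $E^k1_{\Omega_F\setminus\Sigma}$, and sum over $F$.

- By item 2 and the Cauchy–Schwarz inequality, the first part contributes at most $2\beta\sqrt{\Lambda'}=2\delta$.
- By item 1, the second contributes at most $2\sqrt{C(t)\mu(\Sigma)}\le2\delta$.
- The third, together with $-\|D_F^k\|^2$, contributes at most $\|E^k1_{\Sigma^c}\|^2$.

The initial errors $\|X_F-Z_F^0\|^2$ and the energy outside all boxes add up to $p(\{p>t\mu\})$. Summing over $k$ and using (10), we obtain

$$\Big\|X-\sum_FZ_F^K1_{\Omega_F}\Big\|^2\le\sum_k\tau_k^2+(4K+4)\delta.$$

Replace each $Z_F^K$ by its approximation from item 3. This moves the sum by at most $\delta$ and produces an array of degree at most $4^\Lambda C(t)$. ■

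### 5.4 Proof of Theorem 2

Let $X=\widehat{\mathcal T}$, $\tau_k=\tau_{k,k+1}(\mathcal T,r)$ and $\varepsilon^2=\sum_k\tau_k^2$. The cyclic family has the single class $P=M=[K]$. So (4) gives $S_1$ with $\deg S_1\le C_1$ and $\|X-S_1\|\le C_1\varepsilon$, where $C_1=C_1(K,r)$.

The residual $X-S_1$ is within $\tau_k$ of $\{\operatorname{rk}_{k|k+1}\le r+C_1\}$. Proposition 2 with $\delta=\eta/C_1^2$ gives $S_2$ of bounded degree such that

$$\|X-S_1-S_2\|^2\le\varepsilon^2+\eta\varepsilon^2.$$

Making $S_1+S_2$ real as in Sect. 2.1 at most doubles its degree. This proves (2) and the statement about factor matrices.

For optimality, take the $n\times n$ identity matrix in modes $k-1$ and $k$, with all other modes of size one. It has $\tau_k^2=n-r$, and its other truncation errors vanish. Form the block-diagonal sum of these $K$ arrays, and mirror it. Then $\sum_k\tau_k^2=2K(n-r)$, while every approximation with OITR entries at most $R$ has squared error at least $2K(n-R)$. Let $n\to\infty$. ■

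## 6 Models in which joint approximation fails

### 6.1 The basic example

We may assume $0<\varepsilon\le1/4$. In this section $x,y$ are uniform vectors in $\{\pm1\}^n$ whose coordinate pairs are independent with correlation $\varrho=1-\varepsilon^2/2$. Let $i=(x,u)$ and $j=(y,v)$, where $u,v$ are independent uniform labels in $[m]$. Let $p(i,j)$ be the joint law. For $l\in[n]$ define

$$X(i,j,l)=\sqrt{p(i,j)/n}\;x_l,\qquad X'(i,j,l)=\sqrt{p(i,j)/n}\;y_l. \tag{11}$$

Then $\|X\|=1$ and $\|X-X'\|=\varepsilon$. Fixing $i$ in $X$, or $j$ in $X'$, gives a matrix of rank one.

**Lemma 8.** Let $n$ be sufficiently large in terms of $\varepsilon$ and $R$. For any $m$ and any subspaces $W_i,W_j'\subseteq\mathbb C^n$ of dimension at most $R$,

$$\mathbb E\|\mathbf P_{W_i\cap W_j'}x\|^2\le2\varepsilon^2n.$$

In particular, $\|X-S\|^2\ge1-2\varepsilon^2$ if all slices of $S$ with $i$ fixed or $j$ fixed have rank at most $R$.

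*Proof.* Passing to the spans of real and imaginary parts, we may take the subspaces real, of dimension at most $2R$. Give a unit vector $s$ the *code* $\sigma=\lfloor ns\rfloor/n$, computed entrywise. Then $\|\sigma-s\|\le n^{-1/2}$ and $\|\sigma\|\le2$.

The code is determined by the position of $s$ relative to $h=n(2n+1)$ hyperplanes. In dimension $2R$, they form at most $(2h+1)^{2R}\le(3n)^{4R}$ faces. So each subspace has at most this many codes.

Suppose $\|\mathbf P_{W_i\cap W_j'}x\|>\varepsilon\sqrt n$. For large $n$, the two subspaces then share a code with $\langle\sigma,x\rangle\ge\varepsilon\sqrt n/2$. Let $\alpha_\sigma$ be the probability that $\sigma$ is a code of $W_i$ and satisfies this inequality. Let $\beta_\sigma$ be the probability that $\sigma$ is a code of $W_j'$. Hoeffding's inequality gives $\alpha_\sigma\le e^{-\varepsilon^2n/32}$.

The two-function hypercontractive inequality [19] states that $\mathbb E f(x)g(y)\le\|f\|_{1+\varrho}\|g\|_{1+\varrho}$, with norms taken under the uniform measure. Apply it to the indicators of the two events, averaged over $u$ and $v$. Their joint probability is at most $(\alpha_\sigma\beta_\sigma)^{1/(1+\varrho)}$. Since $1/(1+\varrho)\ge1/2+\varepsilon^2/8$, the sum over all codes is at most

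$$e^{-\varepsilon^4n/256}\sum_\sigma\sqrt{\alpha_\sigma\beta_\sigma}\le(3n)^{4R}e^{-\varepsilon^4n/256}.$$

This is at most $\varepsilon^2$ for large $n$, which proves the first assertion. For the second, let $W_i$ and $W_j'$ be spanned by the fibers $S(i,j,\cdot)$ in the respective slices. ■

### 6.2 Proof of Theorem 1(ii)

Take $m=1$. We index each of the $K$ modes by one of $x$, $y$, $(x,y)$, $l$ or a constant. We place the entries (11) at the resulting positions and zeros elsewhere. An arc has rank at most one in $X$ or in $X'$ in each of three situations:

- the index of its tail determines the index of its head;
- its head is the only $l$-mode, and the index of its tail determines $x$ or $y$;
- its tail is an $x$-mode and its head is the only mode involving $y$, or the same with $x$ and $y$ exchanged.

Let $k$ violate Definition 2, so that $|N(k)|\ge2$. Modes not mentioned below get a constant index. A strong component of $N(k)$ is *terminal* if no arc leads from it to another component of $N(k)$.

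*Case 1: $k\notin N(k)$, and there are at least two terminal components.* Index one of them by $x$, another by $y$, the rest of $N(k)$ by $(x,y)$, and mode $k$ by $l$.

*Case 2: $k\notin N(k)$, and there is one terminal component.* If it has two or more modes, each of them has $N(q)=N(k)$, and the failure of (b) forces $|N(k)|=2$. Index one mode of the terminal component by $y$, the rest of $N(k)$ by $x$, and mode $k$ by $l$.

*Case 3: $k\in N(k)$.* The failure of (b) gives $N(k)=\{k,t\}$. The failure of (c) gives a mode $w\notin\{k,t\}$ with $k,t\notin N(w)$. Index mode $k$ by $x$, mode $t$ by $y$, and all of $\{w\}\cup N(w)$ by $l$.

In every case each arc is in one of the three situations. So all truncation errors at rank one are at most $\varepsilon$.

Now let $S$ have rank at most $R$ on every arc. Read its entries at the positions above as an array indexed by $(x,y,l)$. Its slices with $x$ fixed or $y$ fixed have rank at most $R^K$. In Cases 1 and 2 this follows from Lemma 2 with zero error, applied along paths to $k$. In Case 3 it follows from the two arcs between $k$ and $t$. Lemma 8 gives $\|X-S\|^2\ge1-2\varepsilon^2\ge(1-\varepsilon)^2$. Mirror and normalize. ■

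### 6.3 Proof of Theorem 3

Take $m=n$ in (11), and pad the third mode with zeros to length $d=n2^n$. Only $n$ slices with $l$ fixed are nonzero, and each has rank at most $2^n$. So the average rank in that orientation is at most $1$. The other two orientations have rank one in $X$ and $X'$, respectively. These bounds persist after mirroring to side length $2d+1$.

Consider an approximation with OIAR at most $(R,R,R)$, and let $S$ be its restriction to either block. In each orientation its slice ranks sum to at most $3Rd$. Thus at most $\varepsilon^2d$ values of $i$, and as many of $j$, have slice rank above $3R/\varepsilon^2$. These slices carry at most $2\varepsilon^2$ of the energy of $X$.

Apply Lemma 8 with the dimension bound $3R/\varepsilon^2$, assigning the zero subspace to the exceptional indices. It gives $\|X-S\|^2\ge1-4\varepsilon^2\ge(1-\varepsilon)^2$. Normalizing the mirrored tensor finishes the proof. ■

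## 7 Conclusions

We determined exactly which families of 3d-unfoldings allow separate low-tubal-rank approximations to be merged at a size-independent rank. The cyclic family chosen by Wang et al. [4] is one of them, and it satisfies the HOSVD error bound up to a factor $1+\eta$. The property is lost when one orientation is dropped. For 3-way tensors it is also lost when tubal rank is replaced by average rank.

The results have two limitations.

- **Size of the rank.** The proofs take exponentials repeatedly, so $R(K,r,\eta)$ is far too large for numerical use. We do not know whether it can be polynomial in $r$ and $1/\eta$ for fixed $K$.
- **Computation.** The right-hand side of (2) is computed by $K$ t-SVDs, but we make no claim about the cost of finding $\mathcal L$.

It also remains open whether the factor $1+\eta$ holds for every admissible family.
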